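# How Many Miners Can Greedy Peering Stabilize Under Inbound Connection Caps?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the greedy peering protocol of Kiffer and Rajaraman, each node has $d$ outgoing connections and repeatedly replaces the one farthest from the $m$ miners by a random one. When nodes accept at most $d_{in}>d$ connections, they showed that the edges among the miners can be stable for $m\le d_{in}+d/2$ under LIFO or global-ordering tie-breaking. They left larger $m$ open.

We study this problem when the number of nodes is sufficiently large in terms of $m$, $d$ and $d_{in}$. For $d_{in}\ge\max\{14d,2d^2\}$, we prove that their bound is exactly optimal. For all $d_{in}\ge14d$, the largest number of miners that can be stable is $\Theta(d_{in}+d^2)$ under these two rules, and $\Theta(d^2)$ under FIFO or random tie-breaking. Tight caps behave differently. For $d_{in}=(1+\epsilon)d$ with $0<\epsilon\le1/16$ and $d$ large, we construct stable topologies with $d^{\Omega(\log(1/\epsilon))}$ miners under all four rules, and show that $d^{O(1/\epsilon^2)}$ cannot be exceeded.

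## 1 Introduction

A node in a cryptocurrency network benefits from hearing about blocks early, so it has reason to drop slow peers and try new ones. Kiffer and Rajaraman [8] model this behavior by the Single-Exploratory-Greedy protocol and ask when the edges among the miners can stop changing. Most of their analysis allows unlimited incoming connections. In that setting, LIFO and global-ordering tie-breaking admit miner-stable topologies for every $m$, while FIFO and random tie-breaking admit them only for $m<2d$.

Deployed clients cap their incoming connections, and a cap has two opposing effects. It prevents a few miners from serving as hubs for all the others. It also shields a miner whose slots are full, since nobody can open a connection to it. For capped networks, [8, Lemma 4.13] gives miner-stable topologies for $m<2d$ under every rule, and for $m\le d_{in}+d/2$ under LIFO and global ordering. All other regimes are left open there. We address three questions:

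1. Can the bound $d_{in}+d/2$ be improved?
2. Can a cap create stability that is impossible without it?
3. Can any fixed cap support arbitrarily many miners?

### 1.1 Our results

We work in the regime where miners are a small minority. Fix a tie-breaking rule, and let $m^*$ be the largest $m$ for which miner-stable topologies exist for infinitely many network sizes $n$. The constructions and impossibility results behind our bounds on $m^*$ hold for every sufficiently large $n$.

- **An exact threshold:** Under LIFO or global ordering, if $d_{in}\ge14d$ and $d_{in}+\lfloor d/2\rfloor\ge2d^2-d-2$, then $m^*=d_{in}+\lfloor d/2\rfloor$. The classical Bitcoin defaults $d=8$, $d_{in}=117$ [7] meet both conditions and give $m^*=121$.
- **Stability created by the cap:** For every $d_{in}>d$ and every rule, $m^*\ge d(d-1)/4$. For $d_{in}\ge14d$, this is within a constant factor of optimal under FIFO and random tie-breaking. Under those two rules, a cap raises the limit from $2d-1$ to $\Theta(d^2)$.
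- **Tight caps:** For large $d$ and every rule, $d<d_{in}\le(1+16^{-t})d$ implies $m^*\ge d^t$ for each integer $t\ge1$. In particular, $d_{in}=d+1$ supports $d^{\Omega(\log d)}$ miners.
- **A limit for every cap:** For every $d_{in}>d$ and every rule, $m^*$ is finite, with an explicit bound. For tight caps this bound does not match our construction.

We also show that some assumption on $n$ is necessary. With the Bitcoin defaults and LIFO, there is a stable network of 351 nodes that are all miners.

## 2 Related Work

The closest work is [8], whose model and stability notion we use. We know of no later improvement to its bounds on capped miner stability. Its impossibility proofs let all miners connect to one node in a single round. We keep this idea of promoting a challenger, but a cap rules out that event, and the challenger may have no free slot at all. Our proofs therefore steer the protocol over many rounds.

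The protocol is inspired by Perigee [10], and Tang et al. [11] study similar peering strategies for an individual agent. Bounded-budget network creation games [4, 9] also restrict outgoing edges, but concern best responses with full information. Recent analyses of degree-limited peering [1, 3] address the formation and maintenance of random overlays. Measurements indicate that many reachable Bitcoin nodes have nearly all their slots taken [5].

Our constructions fill inbound slots on purpose, as eclipse attacks do [7]. Theorem 4.3 uses the standard breadth-first analysis of random graphs [2]. Lemma 4.8 is a non-backtracking analogue of Hayes's eigenvalue bound for graphs with a bounded orientation [6].

## 3 Model

There are $n$ nodes, of which a set $M$ of $m$ are miners. Fix $d\ge2$ and $d_{in}>d$, and write
$$D=d_{in},\qquad k=d-1,\qquad \Delta=D+d,\qquad \beta=\Delta-1.$$
All graphs are *oriented*: they have no loops and at most one edge between any two nodes. A *topology* has all out-degrees equal to $k$ and all in-degrees at most $D$. Distances and adjacency ignore directions. The *cost* of a node is $s(v)=\sum_{z\in M}\operatorname{dist}(v,z)$, which is $m$ times its score in [8]. A round has three steps:

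1. In an arbitrary order, each node adds an edge to a uniformly random non-neighbor of in-degree less than $D$.
2. Costs are computed in the resulting graph, which we call the *scoring graph*.
3. Each node drops an edge to an out-neighbor of maximum cost. We call this its *loose* edge in the scoring graph.

Among tied edges, FIFO drops the oldest, LIFO drops the newest, Random drops a random one, and Global-Ordering follows a fixed ranking of the nodes. At least $n(D-d)/D\ge n/D$ nodes have a free inbound slot at any time, so step 1 always succeeds for large $n$. Degrees never exceed $\Delta$.

**Definition 3.1 (Miner Stability).** A topology is *miner-stable* if, with probability one, the same pairs of miners are adjacent at the end of every later round. Its *miner graph* $P$ is the subgraph induced by $M$.

A scoring graph is *reachable* if it occurs with positive probability. In every scoring graph reachable from a miner-stable topology, the edges of $P$ are present and not loose, and every other edge between miners is loose.

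We often use the following fact. If $v$ has $g$ miner neighbors, then
$$s(v)\ge 2m-g-2\cdot\mathbf 1[v\in M], \tag{1}$$
with equality when all miners are within distance two of $v$.

## 4 Theoretical Analyses

Table 1 summarizes the results. We first construct stable topologies, then develop tools for steering the protocol, and finally prove the impossibility results.

| Cap | Global-Ordering/LIFO | Random/FIFO | Proved in |
|---|---|---|---|
| $D\ge\max\{14d,2d^2\}$ | $D+\lfloor d/2\rfloor$ | $\Theta(d^2)$ | Cor. 4.10 |
| $D\ge14d$ | $\Theta(D+d^2)$ | $\Theta(d^2)$ | Cor. 4.10 |
| $D=(1+\epsilon)d$, $\epsilon\le1/16$, $d$ large | between $d^{\Omega(\log(1/\epsilon))}$ and $d^{O(1/\epsilon^2)}$ | the same bounds | Thms. 4.3, 4.9 |

**Table 1.** The value of $m^*$.

### 4.1 Stable topologies created by the cap

Let $P$ be a graph on $M$ with out-degrees at most $k$ and in-degrees at most $D$. To *seal* $P$, fill each remaining inbound slot of each miner with an edge from a different non-miner, called a *plug*. Then bring all out-degrees up to $k$ using edges to non-miners. This is possible for large $n$.

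No edge into a miner can be created until one has been dropped. Until then, every scoring graph has these properties:

- The edges between miners are those of $P$.
- Each miner has a non-miner out-neighbor, and each plug has $k$ of them.
- Each non-miner points to at most one miner, so it has at most $D+1$ miner neighbors.

To prove miner stability, it suffices to show that no edge into a miner is loose in such a graph.

**Lemma 4.1 (Plugs Stay in Place).** *Suppose that $P$ has diameter at most two and minimum degree at least $k$, that every head of an edge of $P$ has degree at least $\min\{m-1,D\}$ in $P$, and that $dm-|E(P)|<k(k+1)$. Then sealing $P$ gives a miner-stable topology under every rule.*

*Proof.* By (1), the head of an edge of $P$ has cost at most $2m-\min\{m+1,D+2\}$. A non-miner has cost at least $2m-\min\{m,D+1\}$. So no edge of $P$ is loose.

Every miner has cost at most $2m-k-2$. If a plug's edge to a miner were loose, each of the plug's $k$ other out-neighbors would have at least $k+2$ miner neighbors. Each would therefore receive at least $k+1$ edges from miners. But only $dm-|E(P)|<k(k+1)$ edges go from miners to non-miners. ∎

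**Theorem 4.2 (Quadratically Many Miners for Every Cap).** *For every $D>d$ and every rule, $m^*\ge d(d-1)/4$.*

*Proof.* For $k\le6$, the stable clique on $2d-1$ miners from [8] suffices. Let $k\ge7$.

(Case 1: $3D\ge k(k+1)$.) Take $m=\lceil k(k+1)/3\rceil\le D$. Let $k$ miners form a clique, and let every other miner point to all of them. Then $dm-|E(P)|=m+k(k+1)/2<k(k+1)$, and Lemma 4.1 applies.

(Case 2: $3D<k(k+1)$.) Let $q\ge3$ be the largest odd integer with $qD<k(k+1)$ and $q\le(k+1)/2$. Let $b=\lfloor(D-k)/2\rfloor\ge1$.

Take $kq$ *core* miners indexed by $\mathbb Z_{kq}$, and let $i$ point to $i+j$ for
$$j\in\{k,2k,\dots,\tfrac{q-1}2k\}\cup\{1,2,\dots,k-\tfrac{q-1}2\}.$$
These $k$ offsets are distinct and below $kq/2$, so the core is oriented and has in- and out-degree $k$. Each residue class modulo $k$ is a clique. Since $k-\frac{q-1}2\ge k/2$, each core miner has a neighbor in every other class. Hence the core has diameter at most two.

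Add $2q$ blocks of $b$ miners each. The complete graph on the blocks decomposes into $2q-1\le k$ perfect matchings. Assign a matching to each residue class, using every matching at least once, and identify the $q$ members of the class with the $q$ pairs of its matching. Every miner in a block points to the $k$ core miners whose pairs contain that block.

Any two block miners have a common out-neighbor, and each block miner has an out-neighbor in every class. So $P$ has diameter at most two. A core miner has in-degree $2b+k\le D$ and degree $2b+2k\ge D$. All out-degrees equal $k$, so
$$dm-|E(P)|=m=q(2b+k)\le qD<k(k+1).$$
Lemma 4.1 applies. Finally, maximality of $q$ gives $(q+2)(D-1)\ge k(k+1)/2$. Since $q\ge\frac35(q+2)$, we get $m\ge q(D-1)\ge0.3\,k(k+1)$. ∎

*Networks of all miners.* Suppose $D\ge14d$ and $D-k$ is even. Build the graph of Case 2 for any odd $q$ with $3\le q\le(k+1)/2$, and take $n=m=qD$. Step 1 always succeeds, because $q(D-d)>\Delta+1$. In each scoring graph, a core miner has $\Delta$ neighbors and is within distance two of all nodes, so its cost is the least possible. Under LIFO every node therefore drops its new edge, and the whole network is stable. For $d=8$, $D=117$ and $q=3$, this gives 351 miners.

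When the cap is tight, the miners can outperform every non-miner even at large distances.

**Theorem 4.3 (Tight Caps).** *There is a constant $d_0$ such that if $d\ge d_0$, $t\ge1$ is an integer, and $d<D\le(1+16^{-t})d$, then $m^*\ge d^t$ under every rule.*

*Proof.* The hypothesis forces $2^t\le d^{1/4}$. All asymptotics below are as $d\to\infty$, uniformly in $t$. Put $m=\lfloor d^{t+3/4}\rfloor$, $\eta=d^{-1/3}$ and $\lambda=2d(1-2\eta)$. Consider the random graph $G(m,p)$ with $p=\lambda/m$.

Expose the spheres $S_0,S_1,\dots$ around a vertex. Suppose $i\le t$ and $|S_j|\le(2d)^j$ for $j<i$. Since $(2d)^t/m=O(d^{-1/2})$, the size $|S_i|$ is conditionally binomial with mean $(1-O(d^{-1/2}))\lambda|S_{i-1}|$. By Chernoff's bound, it lies within $(1\pm\eta)\lambda|S_{i-1}|$ except with probability $e^{-\Omega(d^{1/3})}$. If this holds for all $i\le t$, then $p|S_t|\ge d^{1/4}$. Each remaining vertex then misses $S_{t+1}$ with probability at most $e^{-d^{1/4}}$.

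Since $\log m=O(\log^2d)$, a union bound gives a graph with maximum degree at most $2k$, diameter at most $t+1$, and $|S_t|\ge(2d)^t(1-3t\eta)$ around every vertex. An Euler tour argument orients it with in- and out-degrees at most $k$. Seal this graph. Every miner $y$ then satisfies
$$(t+1)m-s(y)\ge(2d)^t\bigl(1-o(2^{-t})\bigr).$$

Let $f_j$ be the largest number of walks of length $j$ from a non-miner to $M$ in a given scoring graph. A non-miner has at most $\Delta=(D+1)+k$ neighbors, of which at most $D+1$ are miners. Hence $f_0=0$ and $f_j\le(D+1)\Delta^{j-1}+kf_{j-1}$, which gives $f_j\le\Delta^j-k^j$. Every non-miner $x$ therefore satisfies
$$(t+1)m-s(x)\le\sum_{j=1}^t(t+1-j)f_j\le\Delta^t-k^t+3\Delta^{t-1}.$$
Now $(\Delta/2d)^t\le1+t16^{-t}\le1+2^{-t}/8$ and $(k/2d)^t=(1-o(1))2^{-t}$. So the last expression is at most $(2d)^t\bigl(1-(\frac78-o(1))2^{-t}\bigr)$.

Every miner is thus strictly cheaper than every non-miner. Since every node has a non-miner out-neighbor, no edge into a miner is loose. ∎

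### 4.2 Steering the protocol

To refute miner stability, we need one execution of positive probability in which the miner graph changes.

**Lemma 4.4 (Redirection).** *Change the heads of any loose edges of a reachable scoring graph. If the result is oriented and has in-degrees at most $D$, then it is reachable.*

*Proof.* In the next round, each node selects its prescribed head. A node whose loose edge is unchanged selects the peer it has just dropped. Every intermediate graph is a subgraph of the result, so the selections are legal in any order. ∎

We call such a change a *move*. Edges that we do not mention stay in place. After each move, the protocol determines the loose edges anew.

Each proof starts with one preliminary move. There are $kn$ non-loose edges, so at least $n/d$ nodes receive at most $k$ of them. Choose a set $Q$ of $\lfloor n/(2D)\rfloor$ such nodes, and redirect all loose edges entering $Q$ to nodes outside $Q$. This is possible because at least $n/D$ nodes always have a free slot. Each node of $Q$ now has at least two free slots.

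From then on, the number of redirections we make is bounded in terms of $m,d,D$. A *fresh* node is a node of $Q$ whose distance from all miners and all previously used nodes exceeds a constant as large as the argument needs. Degrees are bounded, so for large $n$ fresh nodes never run out.

**Lemma 4.5 (Planting).** *Let $\Gamma$ be a fixed acyclic oriented graph with out-degrees at most $d$ and in-degrees at most $D$, and let $\lambda$ be a constant. For large $n$, boundedly many redirections produce a copy of $\Gamma$ at distance at least $\lambda$ from $M$, such that the only edges entering its nodes are those of $\Gamma$. All these redirections go to nodes that were fresh when chosen.*

*Proof.* Choose a set $Z$ of fresh nodes to host the copy. We first show how to make any edge $(w,v)$ with an end in $Z$ loose, provided $\operatorname{dist}(Z,M)\ge2j+4$ with $j$ large.

Let $O$ be the set of the other $k$ out-neighbors of $w$. Form a tree with fresh internal nodes, at most two children per node, and all leaves at depth $j$. The leaves below one child of the root are the miners, and those below the other child are the nodes of $O$. In one move, every non-root node redirects its loose edge to its parent.

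Let $Y\supseteq O\cup\{v\}$ be the set of nodes within distance two of $Z$ before the move. At that time $Y$, $M$ and the individual internal nodes were pairwise more than $2j$ apart. So any path of length at most $2j$ from $Y$ to $M$ now contains a tree path from $O$ to $M$, and hence equals it. Each node of $O$ is therefore at distance $2j$ from every miner, while $v$ is farther from every miner. Thus $(w,v)$ is loose, and $\operatorname{dist}(Z,M)\ge2j$.

Use this operation to redirect each edge entering $Z$ to a fresh node. Then process the nodes $w\in Z$ in topological order, with tails before heads. For each missing out-edge of $w$ in $\Gamma$, make an unwanted out-edge of $w$ loose and redirect it to the desired head. Any node of $Z$ that lies in $O$ comes later in the order, so no installed edge is disturbed.

We use the operation at most $\Delta|Z|$ times, and each use lowers our bound on $\operatorname{dist}(Z,M)$ by four. It suffices to choose $Z$ far enough from $M$ at the start. ∎

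A node of the copy whose out-degree in $\Gamma$ is less than $d$ has its remaining out-edges leaving the copy.

### 4.3 Stable topologies with moderately many miners

We first record a simple observation about the tie-breaking rules.

**Lemma 4.6 (New Edges Between Miners).** *Start from a miner-stable topology. Suppose a move redirects the loose edge of a miner $u$ to a miner $y$, and $v$ is another out-neighbor of $u$. Then $s(v)\le s(y)$ after the move. Under FIFO or Random the inequality is strict.*

*Proof.* The edge $(u,y)$ is not in $P$, so it must be loose with probability one. In a tie, FIFO keeps this edge, and Random keeps it with positive probability. ∎

**Theorem 4.7 (Only One Stable Miner Graph).** *Let $D\ge14d$ and $(d-1)(2d+1)\le m\le D^2/2$, and let $n$ be sufficiently large. If a miner-stable topology exists, then the rule is LIFO or Global-Ordering and $m\le D+d/2$. Moreover, its miner graph consists of a clique of $k$ miners to which all other miners point.*

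*Proof.* Degrees $\deg$ and closed neighborhoods $N[\cdot]$ refer to $P$. A miner is *light* if its degree is at most $2k$, and *heavy* otherwise. A scoring graph is *clear* if no edge enters a light miner. Put $h=\lceil m/D\rceil\le D/2+1$.

**1. We can always reach a clear graph.** Plant, far from $M$, a transitive tournament on $k$ *hubs*, together with $h$ further nodes that point to all the hubs. Redirect the loose edges of $2k+3$ miners to each hub, which is possible since $m\ge k(2k+3)$. Redirect those of the remaining miners to the $h$ further nodes. Each hub still has a free slot, since $h+(k-1)+(2k+3)<D$.

The edges between miners are now exactly those of $P$. By (1), each hub has cost at most $2m-2k-3$, while each light miner has cost at least $2m-2k-2$.

Let $(w,y)$ be an edge into a light miner. As long as this edge is not loose, let $w$ redirect its loose edge to a hub that is not yet its neighbor. Both cost bounds persist: if $w$ is a miner, adjacency to one hub keeps it within distance two of all hubs. So an edge from $w$ to a hub is never loose, and $(w,y)$ becomes loose within $k$ moves.

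It follows that **no edge of $P$ enters a light miner**. Any other edge into a light miner can be made loose and redirected to a fresh node. Repeating with newly planted copies gives a clear graph.

Let $L$ be the number of light miners. Summing the degrees of the heavy miners gives $(2k+1)(m-L)\le2k(m-L)+kL$. Hence $L\ge m/d>2d-2$. Also $h\le\lceil L/14\rceil$, so
$$L-h\ge\lfloor13(2d-1)/14\rfloor\ge d.$$

**2. A light miner can challenge any peer.** In a clear graph, let $x$ be a node with no incoming edges. Let $S$ be a set of at most $D$ miners, not joined to $x$ by non-loose edges, that includes $h$ light miners called *relays*. To *gather $S$ at $x$*, make the following move. The members of $S$ redirect their loose edges to $x$. Every miner outside $S\cup\{x\}$ redirects to a fresh node if the non-loose edges and the edges just chosen already put it within distance two of $x$. Otherwise it redirects to a relay. The relays have $hD\ge m$ free slots, so this is legal. Afterwards all miners are within distance two of $x$.

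Now let $y$ be light, let $u\notin N[y]$ be a miner, and let $(u,v)$ be a non-loose edge in a reachable clear graph. Let $\mu(v)$ be the number of miners joined to $v$ by non-loose edges. Set $\delta=1$ if $v$ is a miner not adjacent to $y$ in $P$, and $\delta=0$ otherwise. We claim that
$$\mu(v)+2\cdot\mathbf 1[v\in M]\ \ge\ 2+\min\{m-1-\delta,\ D+1+\deg y\}, \tag{2}$$
with strict inequality under FIFO or Random.

Choose a light miner $y'\ne u,y$. Choose a set $S$ of as many miners as possible, up to $D$, outside $N[y]\cup\{y',v\}$, including $u$ and $h$ light miners. Gather $S$ at $y$. In the same move, redirect the loose edge of $y$ to $y'$ and that of $v$ to a fresh node. The latter agrees with the gathering rule when $v$ is a miner.

The number of miner neighbors of $y$ is now the minimum in (2). Since $v$ is not light, it gains no incoming edge, and it has exactly $\mu(v)$ miner neighbors. Lemma 4.6 and (1) give the claim.

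A heavy miner $v$ has at least $k+1$ in-neighbors in $P$, and at most $k$ of them lie in $N[y]$. So (2) applies to every heavy $v$ and every light $y$, giving
$$\deg v\ge\min\{m-1-\delta,\ D+1+\deg y\}, \tag{3}$$
again strictly under FIFO or Random.

**3. Every light miner has degree $k$.** Suppose a light miner $u$ has degree less than $k$. Then in every reachable clear graph it has a non-loose edge to some non-miner $v$. Let $a$ be the largest degree of a light miner other than $u$. Since $\mu(v)\le m$, inequality (2) forces $\mu(v)\ge D+3+a$. Thus $m\ge D+3$, and every such $v$ points to at least $a+3$ heavy miners through non-loose edges. In particular $a+3\le k$.

(Case 1: $m\le D+k$.) By (3), each heavy miner has degree at least $D+1$. Its in-degree is at least $D+1-k>m/2$, so there are fewer than $2k$ heavy miners. Each of them is adjacent to all but at most $k$ miners. Hence any $a+1$ heavy miners have at least $m-k^2>2k+1$ common neighbors in $P$. One of these is light and different from $u$, contradicting the choice of $a$.

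(Case 2: $m\ge D+d$.) Fix a reachable clear graph, and let $W$ be the set of non-miners that point to a heavy miner in it. We will never redirect an edge to a heavy miner or to $W$. So in every later clear graph, $u$ has a non-loose edge to a non-miner, and all such edges go into $W$. We reach a contradiction by repeatedly reducing the number of edges from $u$ into $W$.

Plant a complete $d$-ary tree of depth two far from $M$, directed away from its root $x$. The graph stays clear. Let $(u,v)$ be a non-loose edge with $v\in W$. Set aside $d$ light miners other than $u$. Gather at $x$ a set of $D$ of the remaining miners, with $u$ among the relays. In the same move, redirect the loose edge of $v$ to a fresh node.

Any path from a child of $x$ to a miner that avoids $x$ has length at least three. So each child of $x$ has cost exactly $s(x)+m$, while a miner adjacent to $x$ costs less. In $d$ further moves, $x$ can therefore redirect its edges from its children to the $d$ miners set aside.

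Now $s(x)=2m-D-d$, whereas $s(v)\ge2m-D-k$. So the loose edge of $u$ is not $(u,x)$. It is not in $P$ either, so it enters $W$. Redirect it to a fresh node and clear the graph again. After at most $d$ repetitions, no edge from $u$ enters $W$, a contradiction.

**4. The heavy miners form the clique.** Heavy miners exist, since the light miners have out-edges in $P$. Let $v$ be heavy. We have $\deg v\le D+k$, while $D+1+\deg y=D+d$ for every light $y$. So (3) gives $\deg v\ge m-2$. Some light miner $y$ is then adjacent to $v$. Applying (3) with this $y$ gives $\deg v=m-1$. Strict inequality is impossible, which excludes FIFO and Random.

Every heavy miner is thus adjacent to all miners, and so there are exactly $k$ heavy miners. Together they receive $k(m-k)+\binom k2\le kD$ edges of $P$. This rearranges to $m\le D+d/2$. ∎

### 4.4 Instability for large $m$

For larger $m$, the challenger must reach the miners through a deep tree. We compare the growth of that tree with the growth of neighborhoods in the rest of the network. Put
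$$\rho=\sqrt{dD}+\sqrt{(d-1)(D-1)},\qquad r=\frac{D+d}{D-d},\qquad\gamma=\sqrt{1-r^{-2}}.$$
Then $3<\rho\le\gamma\beta$. Indeed, the first term of $\rho$ equals $\gamma(D+d)/2$, and the second is at most $\gamma(D+d-2)/2$.

**Lemma 4.8 (Few Walks Between Miners).** *In a scoring graph, the number $T_j$ of non-backtracking walks of length $j$ from $M$ to $M$ is at most $2m\rho^j$.*

*Proof.* Give a step weight $\sqrt{D/d}$ if it follows the direction of its edge, and $\sqrt{d/D}$ otherwise. The weight of a walk is the product over its steps. Fix a starting node. Let $F_j$ and $B_j$ be the total weights of the non-backtracking walks of length $j$ whose last step is forward and backward, respectively. With $\alpha=\sqrt{1-1/D}$ and $\alpha'=\sqrt{1-1/d}$, the degree bounds give
$$F_{j+1}\le\sqrt{dD}\,(F_j+\alpha'^2B_j),\qquad B_{j+1}\le\sqrt{dD}\,(\alpha^2F_j+B_j).$$
Since $\rho=\sqrt{dD}(1+\alpha\alpha')$, the quantity $\alpha F_j+\alpha'B_j$ grows by a factor of at most $\rho$ per step. It is at most $\rho$ for $j=1$, and $\alpha,\alpha'\ge1/2$. So $F_j+B_j\le2\rho^j$.

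A walk and its reverse have reciprocal weights. The walks from $M$ to $M$ therefore have average weight at least one, which proves the bound. ∎

**Theorem 4.9 (Impossibility for Large $m$).** *For sufficiently large $n$, there is no miner-stable topology under any rule if*

*(i) $D\ge14d$ and $m\ge D^2/2$, or*

*(ii) $D>d$ and $m\ge\Delta^{22r^2}$.*

*Proof.* Suppose there is one. Put $a=\lfloor(D-1)/2\rfloor$ and $\kappa=a(D-2)D^2/\beta^4$. We always have $1/192\le\kappa<1/2$. In case (i), $D/\beta\ge14/15$ and $(D-2)/\beta\ge26/29$, so $\kappa>1/3$.

Let $\ell$ be the largest integer with $K:=\kappa\beta^{\ell-1}\le m-1$. In case (i), $\ell\ge3$. In case (ii), $\ell\ge2+20r^2$, so $\gamma^{\ell-2}\le e^{-10}$. Define
$$\sigma(v)=\sum_{z\in M}\max\{0,\ \ell-\operatorname{dist}(v,z)\},$$
so that $s(v)\ge\ell m-\sigma(v)$.

**1. The gadget.** The gadget has $d$ hubs at depth zero and $D-2$ nodes at depth one, each pointing to all hubs. Below the depth-one nodes hangs a forest:

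- A node at depth $j$ with $1\le j\le\ell-3$ has enough children, suitably oriented, to have in-degree $D$ and out-degree $d$. It has $D$ children if $j=1$, and $\beta$ children otherwise.
- A node at depth $\ell-2$ has $a$ children pointing to it. It keeps at least $a$ slots free.
- A node at depth $\ell-1$ has no children and keeps $D$ slots free.

Each hub is also the root of its own complete $d$-ary tree of depth $\ell$, directed away from it. The gadget is acyclic. A path leaving a planted copy needs at least $\ell-1$ edges from a hub, and at least $\ell-2$ edges from a depth-one node.

Let $A$ be the number of forest nodes at depth $\ell-1$. Then $A\ge a(D-2)D\beta^{\ell-4}$, so $A\ge K$ and $DA\ge\beta K>m-1$. Fix a miner $u_0$. To *attach* a copy, redirect the loose edges of $\lceil K\rceil$ miners other than $u_0$ to nodes at depth $\ell-2$. Redirect those of all remaining miners to nodes at depth $\ell-1$. Any node adjacent to all depth-one nodes, such as a hub, then has cost at most $\ell m-K$.

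**2. Pruning.** Plant $Dm\Delta^{\ell+1}+1$ copies at distance more than $2\ell+1$ from $M$. Let $R$ be the set of nodes now within distance $\ell$ of $M$. There are more copies than edges entering $R$.

Attach an unused copy. Suppose some edge $(w,v)$ has $w\ne u_0$, $v\in R$ and $\sigma(v)<K-1$. While this edge is present, let $w$ redirect its loose edge to a hub of the copy that is not yet its neighbor.

These moves do not increase $\sigma(v)$. To see this, consider the last redirected edge on a path from $v$ to a miner. If the path traverses it toward $w$, the edge between $v$ and $w$ gives a route at least as short. If it traverses it toward a hub, the path has length at least $\ell$.

Meanwhile the hubs keep cost at most $\ell m-K+1$. Only $w$ can lose its attachment, and it is then within distance $3\le\ell$ of every hub. So the hubs stay strictly cheaper than $v$, and $(w,v)$ is removed within $d$ moves.

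Repeat this with unused copies. No edge is redirected into $R$, so eventually we attach a copy and find no such edge. Call the resulting scoring graph $H$. Let $U$ be the set of nodes of $R$ that have an in-neighbor other than $u_0$ in $H$. Then
$$\sigma(v)\ge K-1\quad\text{for all }v\in U. \tag{4}$$

**3. It suffices to find a weak pair.** Suppose $H$ has distinct non-adjacent miners $u,y$ such that at least two out-neighbors $v$ of $u$ satisfy
$$\sigma(v)+\sigma(y)<K. \tag{5}$$
As $\sigma(v)\ge1$, (4) shows that $y\notin U$. So $y$ has at least $D-1$ free slots. Redirect to $y$ the loose edge of $u$, and the loose edge of each depth-one node of the last copy that is not already adjacent to $y$. Then $s(y)\le\ell m-K$, and at least one node $v$ satisfying (5) is still an out-neighbor of $u$.

Take a path of length less than $\ell$ from $v$ to a miner $z$ that uses a new edge, and consider the last such edge. It cannot lead to a depth-one node, since it would start at $y\ne v$ and the path would have length at least $2+(\ell-2)$. If it leads to $u$, the path has length at least $\operatorname{dist}_H(v,z)$. If it leads to $y$, the path has length at least $\operatorname{dist}_H(y,z)$.

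The new value of $\sigma(v)$ is therefore at most the left side of (5). So $s(v)>\ell m-K\ge s(y)$, contradicting Lemma 4.6. It remains to find $u$ and $y$ in $H$.

**4. Case (i).** Here $\beta\ge14.5d\ge29$. A node with $n_1$ neighbors and $n_2$ nodes at distance two has
$$\sigma\le\ell+(\ell-1)n_1+n_2\sum_{j=2}^{\ell-1}(\ell-j)\beta^{j-2}\le(3+2n_1+1.08\,n_2)\beta^{\ell-3}.$$
Consider one or two nodes whose values $n_1$ total at most $\Delta+d$ and whose values $n_2$ total at most $3d\beta$. Their values of $\sigma$ total at most
$$(6+2\Delta+2d+3.24\,d\beta)\beta^{\ell-3}\le4.5\,d\beta^{\ell-2}\le0.32\,\beta^{\ell-1}<K-1. \tag{6}$$

We next check that every in-neighbor of a node $v\in U$ lies in $R$. By (4), a shortest path from $v$ to $M$ has length less than $\ell$. Suppose it uses an edge created during pruning. The part before the first such edge avoids the copies, which were planted far from $R$, and it avoids the miners. So that edge leads from some node $w$ to a hub. Leaving the copy without returning to $w$ takes at least $\ell-1$ more edges, which is too many. Hence $v$ was within distance $\ell-1$ of $M$ when $R$ was defined. It has gained no incoming edge since, so its in-neighbors lie in $R$.

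If $U$ is nonempty, averaging gives a node $v\in U$ with at most $d$ in-neighbors in $U$. Its other in-neighbors lie in $R\setminus U$ and have degree at most $d+1$. So $v$ has $n_2\le2d\beta+Dd\le3d\beta$, and (6) contradicts (4). Thus $U$ is empty.

Take $u=u_0$ and any other miner $y$ not adjacent to it. The miner $y$ has no incoming edges, so it has $n_1=d$ and $n_2\le d\beta$. An out-neighbor of $u_0$ either lies in $R$, or is a gadget node at depth $\ell-1$ whose in-neighbors are all miners. All nodes of $R$ have degree at most $d+1$, so in both cases $n_2\le2d\beta$. Now (6) gives (5).

**5. Case (ii).** Put $E=\gamma^{\ell-2}\beta^{\ell-1}$. Since $\rho^2\le4d\beta$, we have $\rho^{\ell-1}\le E$ and $\rho^\ell\le4dE$. Lemma 4.8 and $\rho>3$ give
$$\sum_{y\in M}\sigma(y)\le\sum_{j<\ell}(\ell-j)T_j\le4.5\,mE.$$

Next count triples $(u,v,z)$ in which $u,z\in M$, $(u,v)$ is an edge, and $\operatorname{dist}(v,z)=j$. A shortest path from $v$ to $z$ either steps first to $u$, or extends to a non-backtracking walk of length $j+1$ from $u$. So there are at most $dT_{j-1}+T_{j+1}\le4m\rho^{j+1}$ such triples, where $T_{-1}=0$. Therefore
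$$\sum_{u\in M}\ \sum_{v:\,u\to v}\sigma(v)\le9m\rho^\ell\le36\,mdE.$$

Choose $u$ whose inner sum is at most $36dE$. Two of its out-neighbors have $\sigma\le72E$. At least $m/2$ other miners are not adjacent to $u$, and one of them, $y$, has $\sigma(y)\le9E$. Finally,
$$81E\le81e^{-10}\beta^{\ell-1}<\beta^{\ell-1}/192\le K,$$
which gives (5). ∎

**Corollary 4.10 (Thresholds for Loose Caps).** *Let $D\ge14d$. Under FIFO or Random,*
$$d(d-1)/4\le m^*\le2d^2-d-2.$$
*Under LIFO or Global-Ordering,*
$$\max\{d(d-1)/4,\ D+\lfloor d/2\rfloor\}\le m^*\le\max\{2d^2-d-2,\ D+\lfloor d/2\rfloor\}.$$

*Proof.* The upper bounds combine Theorems 4.7 and 4.9(i). The lower bounds are Theorem 4.2 and [8, Lemma 4.13], which gives miner-stable topologies for $m\le D+d/2$ under LIFO and Global-Ordering. ∎

## 5 Discussion

In large networks with a loose cap, the construction of Kiffer and Rajaraman cannot be improved once the cap is at least about $2d^2$. For $d_{in}\ge14d$ and $m\ge(d-1)(2d+1)$, no other miner graph is stable. Below that size the cap itself can create stability, because the miners' exploratory edges are too few to lure the plugs away. With a tight cap and large $d$, a sealed set of miners can be closer to one another than any outsider can get, so lowering the cap can raise the number of stable miners.

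Several questions remain open. For $d_{in}=(1+\epsilon)d$, the exponent of $m^*$ lies between $\Omega(\log(1/\epsilon))$ and $O(1/\epsilon^2)$, and we have not determined it. The constant in the $\Theta(d^2)$ term is also unknown.

Our impossibility proofs need a very large supply of non-miners and use executions of very small probability. They do not settle stability at present-day network sizes, and they do not say how long an unstable topology typically survives. The all-miner example in Section 4.1 shows that the threshold does depend on $n$. Determining that dependence is a natural next step.

## References

[1] T. E. M. Abedesselam, A. Cruciani, F. Giacomelli, L. Kiffer, and F. Pasquale. How Bitcoin forms its network: Peer-table sampling and structural properties. arXiv:2609.07609, 2026.

[2] B. Bollobás. The diameter of random graphs. *Transactions of the AMS*, 267:41–52, 1981.

[3] A. Cruciani. Maintaining a bounded degree expander in dynamic peer-to-peer networks. arXiv:2506.17757, 2025.

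[4] S. Ehsani, S. Shokat Fadaee, M. Fazli, A. Mehrabian, S. Sadeghian Sadeghabad, M. Safari, and M. Saghafian. On a bounded budget network creation game. arXiv:1111.0554, 2011.

[5] M. Grundmann, M. Baumstark, and H. Hartenstein. On the peer degree distribution of the Bitcoin P2P network. In *IEEE ICBC*, 2022.

[6] T. P. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. In *FOCS*, 2006.

[7] E. Heilman, A. Kendler, A. Zohar, and S. Goldberg. Eclipse attacks on Bitcoin's peer-to-peer network. In *USENIX Security*, 2015.

[8] L. Kiffer and R. Rajaraman. Stability of P2P networks under greedy peering (full version). arXiv:2402.14666, 2024.

[9] N. Laoutaris, L. Poplawski, R. Rajaraman, R. Sundaram, and S.-H. Teng. Bounded budget connection (BBC) games or how to make friends and influence people, on a budget. *Journal of Computer and System Sciences*, 80(7):1266–1284, 2014.

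[10] Y. Mao, S. Deb, S. B. Venkatakrishnan, S. Kannan, and K. Srinivasan. Perigee: Efficient peer-to-peer network design for blockchains. In *PODC*, 2020.

[11] W. Tang, L. Kiffer, G. Fanti, and A. Juels. Strategic latency reduction in blockchain peer-to-peer networks. arXiv:2205.06837, 2022.
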